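# FISHER INFORMATION AND INTERPOLATION IN SEVERAL DIMENSIONS

Claude

*Autonomous unpublished manuscript*

Huber's existence theorem for the interpolating distribution of least Fisher information is false in every dimension $d\ge2$, when information is measured by the trace. On each rectangular grid with at least two points per axis, it fails for an open set of positive cell probabilities. Minimizing sequences converge instead to a unique law on $[-\infty,\infty]^d$, and we determine exactly how the mass of this law can be divided among the $3^d$ faces of the cube.

*Key words and phrases.* Fisher information, splines, contingency tables, loss of mass, Hardy inequality.

**Problem.** Among the distribution functions $F$ on $\mathbb R^d$ with prescribed values on a rectangular grid, is there one which minimizes $I(F)=\int|\nabla f|^2/f\,dx$?

For $d=1$, Huber [4] proved that there is exactly one. He minimized over distributions which may have mass at $\pm\infty$, and then showed that the minimizer has none there. We shall find precisely how much of this last step survives in higher dimensions.

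On the $j$th axis take finitely many grid points, at least two, the smallest being $a_j$ and the largest $b_j$. They cut $\mathbb R^d$ into cells $c$. Prescribing $F$ and its marginals on the grid amounts to prescribing the *table* $p=(p_c)$ of cell probabilities. **We assume that all $p_c>0$.** Put $I(F)=4\int|\nabla u|^2$ if $F$ has density $u^2$ with $u\ge0$ in the Sobolev space $H^1$, and $I(F)=\infty$ otherwise. Let $m(p)$ be the infimum of $I$ over distributions on $\mathbb R^d$ with table $p$.

The cube $[-\infty,\infty]^d$ is the disjoint union of faces $E_\sigma$, $\sigma\in\{-1,0,1\}^d$. On $E_\sigma$ we have $x_j=\sigma_j\infty$ for $j\in S(\sigma)=\{j:\sigma_j\ne0\}$, and the other coordinates are finite. Thus $E_0=\mathbb R^d$. Call $\sigma,\tau$ *adjacent* if $\sum_j|\sigma_j-\tau_j|=1$, that is, if one face is a facet of the other. On a vertex, integration means evaluation and all derivatives are zero. Extend the cells to the cube, and call a function constant on each cell a *step function*.

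The analogue of Huber's spline is a probability $P_0$ on the cube such that:

(i) $P_0$ has table $p$;

(ii) on each face it has a density $u_\sigma^2$, where $u_\sigma\in H^1(E_\sigma)$ is strictly positive or identically zero, and $u_0>0$;

(iii) for some step function $V$, with values $\lambda_c$, we have $\Delta u_\sigma=Vu_\sigma$ on every face.

We prove four assertions, of which (v) is the main one.

**(iv)** *Exactly one $P_0$ satisfies* (i)–(iii). *Every minimizing sequence converges weakly to it on the cube, and $m(p)=-4\sum\lambda_cp_c$. The infimum is attained if and only if $P_0(\mathbb R^d)=1$.*

**(v)** *Fix any grid. A probability vector $(w_\sigma)$ equals $(P_0(E_\sigma))$ for some table if and only if*

$$w_0>0,\qquad w_\sigma w_\tau=0\quad\text{for all adjacent }\sigma,\tau. \tag{1}$$

*The table can be chosen so that all nearby tables put mass on exactly the same faces, in amounts close to $w_\sigma$.*

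**(vi)** *Let $d=2$ and fix two points on each axis, so that the table has a centre, four sides and four corners. Let $p_*$ be the probability of the centre. For every $\eta>0$ there is an $\varepsilon>0$ such that $P_0(\mathbb R^2)\le(1+\eta)p_*$ whenever each side has probability at most $\varepsilon p_*$.*

**(vii)** *Let $d\ge2$. Take a sequence of grids whose boxes $\prod(a_j,b_j)$ eventually contain every bounded set, and whose bounded cells have maximal diameter tending to zero. Metrize the distributions of finite information by the $H^1$ distance between root densities. For every $F$ in a dense $G_\delta$ set, there are infinitely many of these grids on which the table of $F$ is positive and the infimum is not attained.*

For $d=1$, condition (1) is Huber's conclusion $w_0=1$. For $d\ge2$ it allows any fraction less than one of the mass to be lost. For instance, all faces of even codimension can carry mass simultaneously, in arbitrary proportions. By (vi), even the bivariate normal law, tabulated at its marginal quartiles, has no least informative interpolant when its correlation $\rho$ is close to $\pm1$. The lost mass tends to $\frac12$ as $|\rho|\to1$.

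The mechanism is that $u_0$ is harmonic in a cell with $\lambda_c=0$. No positive harmonic function on a half-line is square integrable at infinity, but in a quadrant $x_1x_2/|x|^4$ is.

Lammert [6] proved existence, with a unique cellwise constant potential, for a quantum mechanical version of the problem in which all cells are bounded. The convexity argument in Lemma 2 follows his. Kanazawa, Kawaguchi and Adachi [5] treated the two cells formed by a ball and its complement, in terms of Brownian occupation times. Their explicit solution loses mass only for $d\ge5$. Our estimates use Agmon's weights [1], combined with conical partitions of unity and Hardy inequalities as in the work of Barth, Bitter and Vugalter [2] on zero-energy eigenfunctions. Their hypotheses exclude zero-energy states of the subsystems, which correspond to our faces. Assertion (v) requires such states on many nested faces at once, and the induction in Lemma 4 is designed to allow them.

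We first record some standard tools. For a step function $V$ put

$$Q_\sigma(\phi)=\int_{E_\sigma}(|\nabla\phi|^2+V\phi^2),\qquad \phi\in H^1(E_\sigma),\qquad Q=Q_0 .$$

If $V$ is bounded, a nonnegative weak solution of $\Delta u=Vu$ on a connected open set is $C^1$ and, by Harnack's inequality, strictly positive or identically zero [3]. A positive solution in $H^1(E_\sigma)$ is called a *ground state*. If there is one, the identity $Q_\sigma(\phi)=\int u^2|\nabla(\phi/u)|^2$ for test functions shows that $Q_\sigma\ge0$ and that its zeros are the multiples of $u$. Conversely, if $Q_\sigma\ge0$, every nonzero $u\ge0$ with $Q_\sigma(u)=0$ is a ground state.

For Lipschitz functions with $\sum\chi_i^2=1$, expansion of the gradients gives

$$Q(\phi)=\sum_iQ(\chi_i\phi)-\int\sum_i|\nabla\chi_i|^2\phi^2 . \tag{2}$$

Hardy's inequality for an orthant reads

$$\int|\nabla\psi|^2\ge\Big(\frac{3n}2-1\Big)^2\int\frac{\psi^2}{|z|^2},\qquad\psi\in H_0^1((0,\infty)^n). \tag{3}$$

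It follows in polar coordinates: the radial constant is $(n-2)^2/4$, and the first angular eigenfunction $z_1\cdots z_n$ has eigenvalue $n(2n-2)$. The constant in (3) is $\frac14$ for $n=1$ and at least $4$ for $n\ge2$.

Put $J_j^{-1}=[-\infty,a_j]$, $J_j^0=(a_j,b_j]$ and $J_j^1=(b_j,\infty]$. The sets $B_\sigma=\prod_jJ_j^{\sigma_j}$ are the *blocks*, and $B=B_0$ is the central box. Suppose that $\phi\in H^1(\mathbb R^d)$ vanishes unless $x_j\in J_j^{\tau_j}$ for all $j\in S(\tau)$. Writing $x'$ for these coordinates, we have

$$Q(\phi)=\int|\nabla_{x'}\phi|^2\,dx+\int Q_\tau(\phi(x',\cdot))\,dx'. \tag{4}$$

Testing with products whose $x'$-factor is widely spread shows that $Q\ge0$ implies $Q_\tau\ge0$ for all $\tau$.

Finally, for a finite measure $P$ on the cube put $I(P)=4\sum_\sigma\int|\nabla u_\sigma|^2$ if it has densities $u_\sigma^2$ with $0\le u_\sigma\in H^1(E_\sigma)$, and $I(P)=\infty$ otherwise.

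**LEMMA 1.** *If distributions $F_n$ on $\mathbb R^d$ converge weakly on the cube to $P$, then $I(P)\le\liminf I(F_n)$.*

PROOF. Choose Lipschitz functions $h_{-1},h_0,h_1$ whose squares sum to one, with $h_0=1$ on $[-1,1]$ and $h_{\pm1}(t)=1$ for $\pm t\ge2$. Put $\chi_\sigma(x)=\prod_jh_{\sigma_j}(x_j/L)$. By (2),

$$\sum_\sigma I(\chi_\sigma^2F_n)\le I(F_n)+CL^{-2}.$$

Replace $\chi_\sigma^2F_n$ by its marginal in the coordinates outside $S(\sigma)$. By the Cauchy–Schwarz inequality this does not increase the information. As first $n\to\infty$ and then $L\to\infty$, these marginals converge to the restriction of $P$ to $E_\sigma$. On a Euclidean space, Rellich's theorem shows that information is vaguely lower semicontinuous on measures of bounded mass. Apply this to both limits. ∎

**LEMMA 2.** *Assertion* (iv) *holds. Moreover, $I(P_0)=m(p)$, and $P_0$ is the only probability on the cube with table $p$ and information at most $m(p)$. The function $V$ is unique and depends continuously on $p$.*

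PROOF. Extend $m$ to all positive vectors by allowing finite measures. It is finite, convex and positively homogeneous. If $-4\lambda$ is a subgradient at $p$, then $m(q)\ge-4\lambda\cdot q$ for all positive $q$, with equality at $p$. Let $V$ have the values $\lambda_c$. Then $Q(\phi)\ge0$ whenever $\phi^2$ has positive integral on every cell, and by density for all $\phi$. Hence every $Q_\sigma$ is nonnegative. For any $P$ with table $p$ and finite information,

$$I(P)-m(p)=4\sum_\sigma Q_\sigma(u_\sigma). \tag{5}$$

Suppose that $I(P)\le m(p)$. Then equality holds, and each $u_\sigma$ is zero or a ground state. Only $E_0$ meets $B$, so $u_0\neq0$. Thus (i)–(iii) hold.

There is at most one such $P$. Indeed, each $u_\sigma$ is determined up to a nonnegative factor. Apart from $E_\sigma$, the block $B_\sigma$ meets only faces of higher dimension. The prescribed masses of the blocks therefore determine the factors successively, starting from $E_0$.

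By Lemma 1, any weak limit point of a minimizing sequence has information at most $m(p)$. It consequently gives no mass to cell boundaries, and has table $p$. Compactness of the cube now gives existence, convergence and the criterion for attainment.

Suppose next that $P$ satisfies (i)–(iii) with values $\lambda'_c$. The corresponding form on $\mathbb R^d$ has a ground state and is nonnegative, so $m(p)\ge-4\lambda'\cdot p=I(P)$. Hence $P=P_0$.

Finally, $V=\Delta u_0/u_0$ shows that the subgradient is unique at every $p$. A convex function with this property is continuously differentiable. ∎

**LEMMA 3.** *The face masses of $P_0$ satisfy* (1).

PROOF. We know that $w_0>0$. Suppose that $u_\sigma,u_\tau>0$, where $\sigma$ and $\tau$ differ only in that $\sigma_j=0$ and, say, $\tau_j=1$. Put

$$g(x_j)=\int u_\sigma(x_j,y)u_\tau(y)\,dy .$$

Test the equation for $u_\sigma$ against $\zeta(x_j)u_\tau(y)$, with $\zeta\in C_c^\infty(b_j,\infty)$. The equation for $u_\tau$ cancels all terms except $\int g'\zeta'$. Thus $g$ is affine on $(b_j,\infty)$. It is also positive and square integrable, which is impossible. ∎

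For the converse we put high barriers on the blocks whose faces are to stay empty. Fix $K>0$ and a family $\mathcal A\subset\{-1,0,1\}^d$ with no two adjacent members. For $M>0$, let $\mathcal V(M)$ consist of the step functions such that

- (V1) $V\ge M$ on $B_\sigma$ for $\sigma\notin\mathcal A$;
- (V2) the oscillation of $V$ on $B_\sigma$ is at most $K$ for $\sigma\in\mathcal A$;
- (V3) $Q_\sigma\ge0$ for $\sigma\in\mathcal A\setminus\{0\}$.

Put

$$z_j=\operatorname{dist}(x_j,J_j^0),\qquad r=|z|,\qquad T_s=\sum_jz_j^{-2}\,1\{z_j>s\}.$$

Note that $T_s\le d\,r\,s^{-3}$.

**LEMMA 4.** *There are $M$ and $C$, depending only on the grid, $\mathcal A$ and $K$, such that the following hold for all $V\in\mathcal V(M)$ and $\phi\in H^1(\mathbb R^d)$.*

(a) *If $0\notin\mathcal A$, then $\int(1+r)^{-2}\phi^2\le CQ(\phi)$.*

(b) *If $0\in\mathcal A$, there is exactly one real $t$ for which $V+t1_B$ has a ground state $u$ on $\mathbb R^d$, and $\int(1+r)u^2\le C\int_Bu^2$.*

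(c) *If $Q\ge0$, then $\int T_s\phi^2\le CQ(\phi)+Cs^{-3}\int\phi^2$ for all $s>0$.*

PROOF. We use induction on $d$. The case $d=0$ is trivial.

A face $E_\tau$ inherits a grid and a family, namely the members of $\mathcal A$ which agree with $\tau$ on $S(\tau)$. The restriction of $V$ inherits (V1)–(V3). By induction there are $M_1$ and $C_1\ge4$ with the following property. For $V\in\mathcal V(M_1)$ and $\tau\ne0$, the form $Q_\tau$ is nonnegative and satisfies (c) with constant $C_1$. If $\tau\notin\mathcal A$, it also satisfies (a) with this constant.

The inductive step splits into three auxiliary problems. All constants in them are independent of $V$.

*Problem A. Functions supported far from $B$.* We find $R$ such that, for $V\in\mathcal V(M_1)$ and $\phi$ vanishing on $\{r\le R\}$,

$$Q(\phi)\ge\kappa\int r^{-2}\phi^2,\qquad \int T_s\phi^2\le 2C_1Q(\phi)+C_1s^{-3}\int\phi^2 . \tag{6}$$

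Here $\kappa=3$ if $0\in\mathcal A$, and $\kappa=\frac3{16}$ otherwise.

Put $\beta=1/(4\sqrt{dC_1})$. Choose $0<\delta<\beta$ so small that $\varepsilon=\pi/(2\log(\beta/\delta))$ satisfies $8C_1\varepsilon^2\le1$, and put $R=32\delta^{-3}$. Let $\theta(t)$ be $0$ for $t\le\delta$, be $\pi/2$ for $t\ge\beta$, and be linear in $\log t$ in between. With $\theta_j=\theta(z_j/r)$ define

$$\chi_{j,0}=\cos\theta_j,\qquad\chi_{j,\pm1}=1\{x_j\in J_j^{\pm1}\}\sin\theta_j,\qquad\chi_\tau=\prod_j\chi_{j,\tau_j}.$$

Then $\sum\chi_\tau^2=1$. Since $|\nabla\log(z_j/r)|^2=z_j^{-2}-r^{-2}$ where $z_j>0$,

$$\sum_\tau|\nabla\chi_\tau|^2=\sum_j|\nabla\theta_j|^2\le\varepsilon^2T_{\delta r}. \tag{7}$$

Also $\chi_0=0$, because some $z_j$ is at least $r/\sqrt d$.

Fix $\tau\ne0$ and put $\phi_\tau=\chi_\tau\phi$. Let $r'$ and $r''$ be the lengths of the parts of $z$ inside and outside $S=S(\tau)$. On the support of $\phi_\tau$ we have $z_j\ge\delta R$ for $j\in S$, and

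$$\frac r2\le r'\le r,\qquad 1+r''\le\Big(\frac1R+\sqrt d\,\beta\Big)r\le\frac r{2\sqrt{C_1}}. \tag{8}$$

Write (4) as $Q(\phi_\tau)=D+N$. Both terms are nonnegative. Put $Z=\int r^{-2}\phi_\tau^2$. By (3), $D\ge Z/4$ always, and $D\ge4Z$ if $|S|\ge2$. If $|S|=1$ and $0\in\mathcal A$, then $\tau\notin\mathcal A$, so (a) on $E_\tau$ and (8) give $N\ge4Z$. In all cases,

$$Q(\phi_\tau)\ge\tfrac43\kappa Z\ge\tfrac14Z. \tag{9}$$

Apply the one-dimensional Hardy inequality to each coordinate in $S$, and (c) on $E_\tau$ to the other coordinates. This gives

$$\int T_s\phi_\tau^2\le C_1Q(\phi_\tau)+C_1s^{-3}\int\phi_\tau^2 . \tag{10}$$

As (c) is applied for each $x'$ separately, we may also use it with $s=\delta r'$. By (8) and (9),

$$\int T_{\delta r}\phi_\tau^2\le C_1Q(\phi_\tau)+8C_1\delta^{-3}R^{-1}Z\le2C_1Q(\phi_\tau).$$

Hence (2) and (7) yield $Q(\phi)\ge\frac34\sum_\tau Q(\phi_\tau)$. Summing (9) and (10) proves (6).

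*Problem B. Removing the restriction on the support.* Put $\ell(\phi)=\int_B\phi$ if $0\in\mathcal A$, and $\ell=0$ otherwise. Let $Q^*=Q+\ell^2$. In this problem we assume in addition that

$$Q\ge0\quad\text{on }H_0^1(B), \tag{11}$$

which is automatic if $0\notin\mathcal A$. We show that for large $M$, all such $V\in\mathcal V(M)$ and all $\phi$,

$$\int(1+r)^{-2}\phi^2\le CQ^*(\phi),\qquad\int T_s\phi^2\le CQ^*(\phi)+Cs^{-3}\int\phi^2 . \tag{12}$$

First let $\phi$ vanish outside the blocks of $\mathcal A$. We claim that, for some fixed $0<\gamma\le\frac18$,

$$Q^*(\phi)\ge2\gamma\int(1+r)^{-2}\phi^2 . \tag{13}$$

No two of these blocks share a side. So $\phi$ has zero trace on the boundary of each, and they can be treated separately. For a block other than $B$, use (V3), (4) and (3).

For $B$, lower $V$ by a constant until its first Dirichlet eigenvalue is zero. By (V2), the resulting step functions on $B$ form a compact set. If no $\gamma$ worked, Rellich's theorem would produce a first Dirichlet eigenfunction with integral zero. This is impossible, since such a function has one sign. Thus (13) holds.

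Next fix $L$. For $M$ sufficiently large, depending on $L$, we claim that

$$Q^*(\phi)\ge\gamma\int(1+r)^{-2}\phi^2\qquad\text{if }\phi=0\text{ on }\{r\ge L\}. \tag{14}$$

Otherwise there are $V_i\in\mathcal V(i)$ satisfying (11), and such functions $\phi_i$, with $\int(1+r)^{-2}\phi_i^2=1$ and $Q^*_{V_i}(\phi_i)<\gamma$. Testing (V3) and (11) with a fixed function in each cell bounds the $V_i$ uniformly from below. So the $\phi_i$ are bounded in $H^1$.

Along a subsequence, $\phi_i\to\phi$ weakly in $H^1$ and strongly in $L^2$, and $V_i$ converges on each cell to a finite limit or to $+\infty$. The function $\phi$ vanishes on cells of the latter kind, which include all cells outside the blocks of $\mathcal A$. Therefore

$$\liminf Q^*_{V_i}(\phi_i)\ge\lim Q^*_{V_i}(\phi)\ge2\gamma$$

by (13). This contradiction proves (14).

Now let $\omega(r)$ be $0$ for $r\le R$, be $\pi/2$ for $r\ge L$, and be linear in $\log(1+r)$ in between. Since $\gamma$ does not depend on $L$, we can choose $L$ so that $|\nabla\omega|^2\le\frac12\gamma(1+r)^{-2}$. Then fix $M\ge M_1$ for which (14) holds. Put $\phi_1=\phi\cos\omega$ and $\phi_2=\phi\sin\omega$. By (6) and (14),

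$$Q^*(\phi_1)+Q(\phi_2)\ge\gamma\int(1+r)^{-2}\phi^2,$$

and both terms on the left are nonnegative. So (2) gives

$$Q^*(\phi)\ge\tfrac12\{Q^*(\phi_1)+Q(\phi_2)\}.$$

The first inequality of (12) follows. For the second, apply (6) to $\phi_2$, and use $T_s\le dLs^{-3}$ on the support of $\phi_1$.

If $0\notin\mathcal A$, then $Q^*=Q$ and the inductive step is finished.

*Problem C. The ground state when $0\in\mathcal A$.* Adding $t1_B$ to $V$ preserves $\mathcal V(M)$. For large $t$, (11) holds. Since $\ell(\phi)^2\le|B|\int_B\phi^2$, (12) shows that a further increase of $t$ by $|B|$ makes $Q\ge0$. For very negative $t$ the form takes negative values.

There is thus a least $t$ for which $Q\ge0$. No other $t$ can have a ground state: for smaller $t$ the form is not nonnegative, and for larger $t$ it is strictly positive on positive functions. Absorb the least $t$ into $V$.

Minimize $Q(\phi)$ subject to $\int_B\phi^2=1$ and $\phi=0$ on $\{r\ge n\}$. By (12), minimizing sequences are bounded in $L^2$ and hence in $H^1$. So there is a minimizer $v_n\ge0$. The minima $\mu_n$ decrease to zero by the choice of $t$, and

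$$-\Delta v_n+Vv_n=\mu_n1_Bv_n\qquad\text{on }\{r<n\}.$$

Test this equation against $G^2v_n$, where $G=(r^{3/2}-R^{3/2})_+$. With (6) we obtain

$$3\int G^2r^{-2}v_n^2\le Q(Gv_n)=\int|\nabla G|^2v_n^2\le\frac94\int rv_n^2 .$$

For $r\ge9R$ we have $3G^2r^{-2}\ge\frac{11}4r$. Therefore $\int_{r>9R}rv_n^2\le\frac92\int_{r\le9R}rv_n^2$, and (12) gives

$$\int(1+r)v_n^2\le CQ^*(v_n)\le C(\mu_n+|B|).$$

A subsequence consequently converges weakly in $H^1$ and strongly in $L^2$. Its limit $u\ge0$ has $\int_Bu^2=1$, $Q(u)=0$ and $\int(1+r)u^2\le C$. This proves (b).

It suffices to prove (c) for the least $t$. By (12), $\ell(u)^2=Q^*(u)\ge1/C$. Write $\phi=\alpha u+\psi$ with $\alpha=\ell(\phi)/\ell(u)$. Then

$$\alpha^2+\int\psi^2\le C\int\phi^2,\qquad Q^*(\psi)=Q(\psi)=Q(\phi).$$

Apply (12) to $\psi$, and use $\int T_su^2\le ds^{-3}\int ru^2\le Cs^{-3}$. This proves (c) and completes the induction. ∎

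From now on $M$ is large enough for Lemma 4 to hold on every face.

**LEMMA 5.** *Suppose that the step function of a table $p$ satisfies* (V1) *and* (V2) *with strict inequalities. If $p^i\to p$, the corresponding laws $P_0^i$ eventually give no mass to faces outside $\mathcal A$, and $P_0^i(E_\sigma)\to P_0(E_\sigma)$ for every $\sigma$.*

PROOF. By Lemma 2 the step functions of $p^i$ eventually belong to $\mathcal V(M)$. Lemma 4(a) then excludes ground states on faces outside $\mathcal A$.

On the other faces the root densities $u_\sigma^i$ are bounded in $H^1$, and $\int(1+r)(u_\sigma^i)^2\le C$ by Lemma 4(b). They are therefore relatively compact in $L^2$. Any joint limit point defines a law with table $p$ and information at most $\lim m(p^i)=m(p)$. This law is $P_0$. ∎

**LEMMA 6.** *Let $\mathcal A$ consist of $0$ and some vertices. Let $V_i\in\mathcal V(M_i)$ with $M_i\to\infty$, and let $V_i=W+t_i$ on $B$, where $W$ is fixed and the $t_i$ are constants. Suppose that $V_i$ has a ground state $v_i$ with $\int_Bv_i^2=1$. Then $v_i$ converges in $H^1$ to the normalized positive first Dirichlet eigenfunction of $-\Delta+W$ on $B$, extended by zero.*

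PROOF. We have $V_i\ge0$ outside $B$, and

$$\int|\nabla v_i|^2+\int_{\mathbb R^d\setminus B}V_iv_i^2=-\int_B(W+t_i)v_i^2 .$$

This bounds $t_i$ from above, while $Q_{V_i}\ge0$ bounds it from below. By Lemma 4(b) we may pass to a subsequence with $t_i\to t$ and $v_i\to v$, weakly in $H^1$ and strongly in $L^2$. The limit vanishes outside the blocks of $\mathcal A$, so $v1_B\in H_0^1(B)$. Since $Q_{V_i}(v1_B)\ge0$,

$$\int|\nabla v|^2\le\limsup\int|\nabla v_i|^2\le-\int_B(W+t)v^2\le\int_B|\nabla v|^2 .$$

Equality holds throughout, so the convergence is strong. Outside $B$ we have $\nabla v=0$, and hence $v=0$. Finally, $v$ is a zero of the form of $W+t$, which is nonnegative on $H_0^1(B)$. This identifies the limit of every convergent subsequence. ∎

PROOF OF (v). Necessity is Lemma 3. Given $w$ satisfying (1), take $\mathcal A=\{\sigma:w_\sigma>0\}$ and $K=1$. Put $V=M+1$ on all blocks outside $\mathcal A$.

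Treat the members $\sigma$ of $\mathcal A$ in order of increasing dimension of $E_\sigma$. When $\sigma$ is reached, $V$ has been defined on all of $E_\sigma$ except its central box, and (V3) holds on that face. Lemma 4(b) supplies a constant value on $B_\sigma$ for which $Q_\sigma$ has a ground state $u_\sigma$. Later steps do not alter $V$ on $E_\sigma$.

Normalize so that $\int u_\sigma^2=w_\sigma$, and put $u_\sigma=0$ for $\sigma\notin\mathcal A$. The resulting law satisfies (ii) and (iii), and its table is positive because $u_0>0$. By (iv) it is the $P_0$ of that table. Lemma 5 gives the statement about nearby tables. ∎

PROOF OF (vi). Take a sequence of tables in which the ratios of the side probabilities to $p_*$ tend to zero. Let $V_i$ be their step functions, and $v_i=u_0/\sqrt{p_*}$ their normalized ground states. We must show that $\int v_i^2\to1$.

A distribution supported in a corner can have arbitrarily small information. Using a separate density in each cell therefore gives $m(p)\le Cp_*$, so $\int|\nabla v_i|^2$ is bounded. Since $Q_{V_i}\ge0$, the values of $V_i$ are uniformly bounded from below, and the corner values are nonnegative. The inequality $\sum\lambda_cp_c\le0$ then bounds the central value from above.

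Suppose that the value on one side stayed bounded along a subsequence. On the half-strip formed by that side and the centre, a weak limit $v\ge0$ would solve $\Delta v=Vv$ with $V$ bounded. It would vanish on the side and have $\int_Bv^2=1$, contrary to Harnack's inequality.

Thus all four side values tend to infinity. Apply Lemma 6 with $W=0$ and with $\mathcal A$ consisting of $0$ and the four vertices. ∎

The construction has two further consequences. First, the failure is not caused by prescribing the marginals. If $F$ is prescribed only at the finite grid points, the cells outside $\prod(-\infty,b_j]$ are merged. For $d\ge2$ and $\mathcal A=\{0,(-1,\dots,-1)\}$, the function $V$ constructed for (v) is constant on their union, so (5) holds for all the new competitors. A minimizer would have density proportional to $u_0^2$ and the same mass on $B$. Its total mass would be $w_0<1$.

Second, the exponential tails of Huber's solution can be lost even when a minimizer exists. In the plane, construct $V$ for $\mathcal A=\{0,(1,1)\}$, but put all the mass on $E_0$. By (iv), $u_0^2$ is the minimizing density for its table. The function $u_0$ is positive and harmonic in the upper right corner. The maximum principle gives $u_0\ge C^{-1}z_1z_2/r^4$ there for $r\ge1$, so the minimizer has infinite second moment.

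It remains to consider refinement of the grid.

PROOF OF (vii). The nonnegative $u\in H^1$ with $\int u^2=1$ form a complete metric space $X$. Call a positive table *defective* if the infimum is unattained throughout a neighbourhood of it. The set of $u\in X$ whose table is defective on some grid of index at least $N$ is open. By Baire's theorem it suffices to show that it is dense for every $N$.

Let $u\in X$, and let $B^n$ be the central box of the $n$th grid. Choose $g_n\in X\cap H_0^1(B^n)$, positive inside $B^n$, with $g_n\to u$. By Rellich's theorem, some $v_n\in X\cap H_0^1(B^n)$ minimizes $\int|\nabla v|^2$ subject to having the same cell masses as $g_n$. The mesh tends to zero, so $v_n^2\,dx\to u^2\,dx$ weakly. Also $\limsup\int|\nabla v_n|^2\le\int|\nabla u|^2$. Hence $v_n\to u$ in $H^1$.

Fix a large $n\ge N$. The subgradient argument of Lemma 2, carried out in $H_0^1(B^n)$, shows that $v_n$ is the first Dirichlet eigenfunction for some step function $W$ on $B^n$. Take $K$ larger than the oscillation of $W$, and $\mathcal A=\{0,(1,\dots,1)\}$. Put $V=0$ on the upper corner, $V=M'>M$ on the other outer blocks, and $V=W+t$ on $B^n$, with $t$ from Lemma 4(b). By Lemma 6, the normalized ground state $v\in X$ is arbitrarily close to $v_n$ when $M'$ is large.

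Finally, fix $g\in X$ supported in the upper corner, and let $0<w<1$. The density $(1-w)v^2+wg^2$ has the same table as the law with density $(1-w)v^2$ on $\mathbb R^d$ and mass $w$ at $(\infty,\dots,\infty)$. By (iv) and Lemma 5, this table is defective. As $w\to0$ the root density tends to $v$ in $L^2$, and also in $H^1$ by convexity of $I$. This proves density. ∎

The barrier height $M$ and the number $\varepsilon$ in (vi) come from compactness arguments. In particular, the proof gives no numerical value for a correlation beyond which the normal quartile table has no minimizer.
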